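# A Short Proof of the Gumbel Limit for Local Linear Regression with an Integrated Regressor

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Liu, Wang and Wu (2017) showed that the normalized maximum deviation of the local linear estimator in the model $Y_t=g(X_t)+\sigma(X_t)e_t$ has a Gumbel limit, when $(X_t)$ is an integrated linear process and the errors are i.i.d. and independent of it. We give a short proof under their smoothness, bandwidth and moment conditions. The errors are listed in increasing order of the regressor and embedded in one Brownian motion. An integration by parts then shows that the normalized deviation is uniformly close to a stationary Gaussian process read along a random clock, and the clock disappears when the supremum is taken. The proof covers every interval $[-B_n,B_n]$ that is long compared with the bandwidth and has $B_n=o(\sqrt n\log^{-16}n)$.

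*Key words and phrases:* Gumbel convergence, induced order statistics, integrated process, local linear estimation, simultaneous confidence bands, Skorokhod embedding.

## 1. Introduction

The cointegration model of Engle and Granger (1987) links two nonstationary series by a straight line. A nonlinear version is

$$Y_t=g(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n, \tag{1.1}$$

with an integrated regressor $(X_t)$ and unknown functions $g$ and $\sigma$. Pointwise limit theorems for kernel estimators of $g$ were given by Karlsen *et al* (2007) and Wang and Phillips (2009), and uniform rates by Chan and Wang (2014). A simultaneous confidence band (SCB) requires in addition the limit law of the largest estimation error.

For a kernel $K$ and a bandwidth $h=h_n$, write $u_t=(X_t-x)/h$ and

$$V_{nj}(x)=\sum_{t=1}^n u_t^jK(u_t),\qquad S_n^2(x)=\sum_{t=1}^nK^2(u_t),\qquad w_t(x)=K(u_t)\big[V_{n2}(x)-u_tV_{n1}(x)\big].$$

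The local linear estimator and its normalizing factor are

$$\widehat g_n(x)=\frac{\sum_t w_t(x)Y_t}{\sum_t w_t(x)},\qquad V_n(x)=\frac{\sum_t w_t(x)}{V_{n2}(x)S_n(x)}. \tag{1.2}$$

The statistic of interest is

$$\Delta_n=\sup_{|x|\le B_n}|Q_n(x)|,\qquad Q_n(x)=V_n(x)\big[\widehat g_n(x)-g(x)\big]/\sigma(x). \tag{1.3}$$

Gumbel limits for such statistics are due to Bickel and Rosenblatt (1973) and Johnston (1982) for independent data, and to Liu and Wu (2010) for stationary series. Li, Liu, Wang and Wu (2017), henceforth LLWW, treated integrated regressors, and theirs is the only proof of that result known to us. It separates three remainder terms from $Q_n$, truncates the errors, and then proves an extreme value theorem for the truncated leading term. These steps occupy a supplementary document. As described in their main text, they rest on local time limit theory, uniform asymptotics for martingales and a multivariate Gaussian approximation.

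Our proof uses the fact that a supremum does not depend on how its index set is parametrized. When the errors are summed in increasing order of $X_t$, Skorokhod's embedding represents their partial sums exactly as $W(\Theta(\cdot))$, with $W$ a Brownian motion and $\Theta$ a random clock. We do not need $\Theta$ to stay close to the identity. It is enough that it runs at almost unit speed across each kernel window. The deviation $Q_n$ is then close to $Z\circ\Theta$ for a stationary Gaussian process $Z$ whose law does not depend on $n$, and only the range of $\Theta$ affects the supremum. No multivariate Gaussian approximation is needed, and one pathwise estimate handles the local linear weights, the self-normalization and the heteroskedasticity together.

The individual devices have precedents. Bhattacharya (1974) applied a Skorokhod-type embedding to responses ordered by an i.i.d. regressor. The integration by parts and the process $Z$ appear in Bickel and Rosenblatt (1973). To control the clock we compare the occupation counts of two intervals, in the spirit of the bounds for zero energy functionals in Duffy (2016, Proposition 4.2). We prove the comparison directly, from one conditional second moment and a John–Nirenberg inequality. Lê (2022) uses this route for additive functionals of Brownian motion.

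Section 2 states the theorem and Section 3 records the resulting band. Section 4 contains the proof and Section 5 concludes. Three lemmas used to control the clock are proved in the Appendix.

## 2. Main results

Throughout, $C$ and $c$ are positive nonrandom constants, independent of $n$ and $x$, and not necessarily the same at each appearance. We impose the following conditions.

**(C1)** [Regressor process] $X_t=\sum_{j=1}^t\sum_{k\ge0}\phi_k\eta_{j-k}$, where $\sum_k|\phi_k|<\infty$ and $\phi=\sum_k\phi_k\neq0$. The $\eta_j$ are i.i.d. with mean 0 and variance 1, and their characteristic function satisfies $\int(1+|\theta|)|\varphi(\theta)|\,d\theta<\infty$.

**(C2)** [Regression function] $g$ is differentiable, and for some positive function $g_0$ we have $|g'(y)-g'(x)|\le g_0(x)|y-x|$ whenever $|y-x|\le c$.

**(C3)** [Range and bandwidth] (i) $B_n/h\to\infty$ and $B_n=o(\sqrt n\log^{-16}n)$. (ii) $n^{1/2-\delta_0}h\to\infty$ for some $0<\delta_0<1/4$. (iii) $nh^{10}\sup_{|x|\le2B_n}[1+g_0^4(x)]=O(\log^{-8}n)$.

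**(C4)** [Errors] (i) The $e_t$ are i.i.d. and independent of $(\eta_j)$, with mean 0, variance 1 and $\mathsf E|e_1|^{2p}<\infty$ for some $p\ge1+[1/\delta_0]$. (ii) $\inf_x\sigma(x)>0$, and $|\sigma(x+y)-\sigma(x)|\le C|y|\sigma(x)$ for all $x$ and all $|y|\le c$.

**(C5)** [Kernel] $K$ is non-negative, not identically zero and Lipschitz on $\mathbb R$. It vanishes outside $[-A,A]$, and $\int uK(u)\,du=0$.

Put $\lambda_2=\int K^2$ and $\kappa_2=\int(K')^2/(2\lambda_2)$.

**Theorem 1.** *Assume (C1)–(C5), and let $\bar h=h/(2B_n)$ and*

$$d_n=(2\log\bar h^{-1})^{1/2}+\frac1{(2\log\bar h^{-1})^{1/2}}\log\frac{\kappa_2^{1/2}}{\pi\sqrt2}.$$

*With probability tending to one, the denominators in (1.2) are positive for all $|x|\le B_n$. For every real $z$,*

$$\mathsf P\big\{(2\log\bar h^{-1})^{1/2}(\Delta_n-d_n)\le z\big\}\to e^{-2e^{-z}}. \tag{2.1}$$

**Remark 1.** This is Theorem 1 of LLWW with two hypotheses relaxed. First, $\eta_1$ needs no moment beyond the second. Second, (C3)(i) replaces their choice $B_n=M_0n^{1/2-\epsilon}$. It includes that choice for all $0<\epsilon\le1/2$, and for larger $\epsilon$ whenever $\bar h\to0$, which is implicit in (2.1). It also includes the wider range $B_n=\sqrt n\log^{-c_0}n$ of their Remark 2, with any $c_0>16$.

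**Remark 2.** Besides elementary probability, the proof uses three classical facts. Here $\mathbb B$ is a standard Brownian motion.

**(F1)** [Skorokhod embedding] If $e_1$ has mean 0, variance 1 and $\mathsf E|e_1|^{2p}<\infty$ with $p\ge1$, one can construct $\mathbb B$ and random times $0=\Lambda_0\le\Lambda_1\le\cdots$ such that the pairs $(\mathbb B(\Lambda_i)-\mathbb B(\Lambda_{i-1}),\,\Lambda_i-\Lambda_{i-1})$ are i.i.d., $\mathbb B(\Lambda_1)$ has the law of $e_1$, $\mathsf E\Lambda_1=1$ and $\mathsf E\Lambda_1^p<\infty$. See Kallenberg (2002, Theorem 14.1) and, for the moment, Hall and Heyde (1980, Theorem A.1).

**(F2)** [Gaussian maxima] Let $Z$ be a continuous centered stationary Gaussian process whose covariance function has compact support and equals $1-\kappa y^2+o(y^2)$ as $y\to0$, with $\kappa>0$. If $T,u\to\infty$ and $T\sqrt{2\kappa}\,(2\pi)^{-1}e^{-u^2/2}\to\theta\in(0,\infty)$, then $\mathsf P\{\sup_{[0,T]}|Z|\le u\}\to e^{-2\theta}$. See Leadbetter *et al* (1983, Theorem 11.1.5) or Bickel and Rosenblatt (1973, Appendix A).

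**(F3)** [Invariance principle and Brownian local time] Under (C1), $n^{-1/2}X_{[n\,\cdot]}$ converges weakly to $\phi\mathbb B$ in $D[0,1]$ (Hannan, 1979). As $a\downarrow0$, the variable $a^{-1}\int_0^11\{0<\mathbb B(y)\le a\}\,dy$ converges almost surely to a limit distributed as $|\mathsf N(0,1)|$ (Revuz and Yor, 1999, Chapter VI).

## 3. Construction of SCBs

Assume (C1)–(C5), and let $\widehat\sigma_n$ be any positive estimator with $\sup_{|x|\le B_n}|\sigma(x)/\widehat\sigma_n(x)-1|=o_P(1/\log n)$. The estimation of $\sigma$ is studied in Section 3 of LLWW and is not pursued here. Since $\Delta_n=O_P(\log^{1/2}n)$, substituting $\widehat\sigma_n$ for $\sigma$ in (1.3) changes $\Delta_n$ by $o_P(\log^{-1/2}n)$ and preserves (2.1). With $z_\alpha=-\log\{-\frac12\log(1-\alpha)\}$, the band

$$\widehat g_n(x)\pm\big[d_n+z_\alpha(2\log\bar h^{-1})^{-1/2}\big]\,\widehat\sigma_n(x)/V_n(x),\qquad|x|\le B_n,$$

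therefore covers $g$ with probability tending to $1-\alpha$.

## 4. Proofs of the main results

We assume (C1)–(C5) and take $n$ large. Let

$$T=2B_n/h,\qquad\delta=\log^{-3}n,\qquad m=\max\big(1,\#\{t\le n:0<X_t\le h\}\big).$$

By (C3), $T\to\infty$, $T=o(n^{1-\delta_0})$ and $h=o(\delta)$. We measure position in bandwidths by setting

$$U_t=A+(X_t+B_n)/h,\qquad s=s(x)=A+(x+B_n)/h.$$

Then $u_t=U_t-s$, and $s$ runs over $[A,A+T]$ as $x$ runs over $[-B_n,B_n]$. For $v\ge0$ define

$$N(v)=\frac1m\sum_{t=1}^n1\{0<U_t\le v\},\qquad R(v)=\frac1{\sqrt m}\sum_{t=1}^ne_t1\{0<U_t\le v\}.$$

The theorem will be deduced from three propositions.

**Proposition 1.** *For each $n$, the variables $(\eta_j)$ and $e_1,\dots,e_n$ can be constructed together with a two-sided standard Brownian motion $W$ and non-negative variables $\tau_1,\dots,\tau_n$ so that, for all $v\ge0$,*

$$R(v)=W(\Theta(v)),\qquad\text{where }\ \Theta(v)=\frac1m\sum_{t=1}^n\tau_t1\{0<U_t\le v\}. \tag{4.1}$$

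*The $\tau_t$ are i.i.d., independent of $(\eta_j)$, and distributed as $\Lambda_1$ in (F1).*

We work with this construction from now on. Let $\Omega_n$ be the event that both $F=N$ and $F=\Theta$ satisfy

$$|F(v)-F(u)-(v-u)|\le\delta\,(4+v-u)\qquad\text{for all }0\le u\le v\le T+2A. \tag{4.2}$$

**Proposition 2.** *We have $\mathsf P(\Omega_n)\to1$ and $m=O_P(\sqrt n\,h)$.*

Let $\omega=\sup\{|W(y)-W(y')|:y,y'\in[-n,n],\ |y-y'|\le\delta\}$, and define

$$Z(y)=-\lambda_2^{-1/2}\int_{-A}^AK'(u)\big[W(y+u)-W(y)\big]du=\lambda_2^{-1/2}\int K(u-y)\,dW(u). \tag{4.3}$$

Since $T=o(n)$, on $\Omega_n$ all arguments of $W$ used below lie in $[-n,n]$.

**Proposition 3.** *On $\Omega_n$, for all $|x|\le B_n$, the denominators in (1.2) are positive and*

$$\big|Q_n(x)-Z(\Theta(s))\big|\le C\omega+C\sqrt m\,h^2g_0(x). \tag{4.4}$$

**Proof of Theorem 1.** Cover $[-n,n]$ by intervals of length $\delta$. The reflection principle gives $\mathsf P(\omega>3y)\le Cn\delta^{-1}e^{-y^2/(2\delta)}$, and the choice $y=2/\log n$ shows that $\omega=O_P(1/\log n)$. By Proposition 2 and (C3)(iii), the last term of (4.4) is $O_P(\log^{-2}n)$ uniformly in $|x|\le B_n$.

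On $\Omega_n$, the jumps of the nondecreasing function $\Theta$ on $[A,A+T]$ are at most $4\delta$. Its values there thus come within $4\delta$ of every point of $J=[\Theta(A),\Theta(A+T)]$. By (4.3), $Z$ changes by at most $C\omega$ over such a distance. Hence

$$\Delta_n=\sup_{y\in J}|Z(y)|+O_P(1/\log n). \tag{4.5}$$

Let $b=\delta(4+A+T)=o(T)$. Taking $u=0$ in (4.2), we see that on $\Omega_n$

$$[A+b,\,A+T-b]\subset J\subset[A-b,\,A+T+b]. \tag{4.6}$$

The process $Z$ is continuous, centered, stationary and Gaussian. Its covariance $r(y)=\lambda_2^{-1}\int K(u)K(u+y)\,du$ vanishes for $|y|\ge2A$. By dominated convergence,

$$1-r(y)=\frac1{2\lambda_2}\int\big[K(u+y)-K(u)\big]^2du=\kappa_2y^2+o(y^2).$$

For $u=d_n+z(2\log T)^{-1/2}$, the definition of $d_n$ gives $(T\pm2b)\sqrt{2\kappa_2}\,(2\pi)^{-1}e^{-u^2/2}\to e^{-z}$. Applying (F2) to the two nonrandom intervals in (4.6), we obtain $\mathsf P\{\sup_J|Z|\le u\}\to e^{-2e^{-z}}$ for every $z$. The error in (4.5) is $o_P(\log^{-1/2}T)$ because $T\le n$, and (2.1) follows. □

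**Proof of Proposition 1.** Take $\mathbb B$ and $(\Lambda_i)$ from (F1), independent of $(\eta_j)$, and extend $\mathbb B$ to negative times by an independent Brownian motion. List first the indices $t\le n$ with $U_t>0$, in increasing order of $U_t$ with ties broken by index, and then the remaining indices in their natural order. If $t$ is in place $i$ of the list, set

$$e_t=\mathbb B(\Lambda_i)-\mathbb B(\Lambda_{i-1}),\qquad\tau_t=\Lambda_i-\Lambda_{i-1}.$$

Given $(\eta_j)$, this is a fixed permutation of i.i.d. pairs. So the pairs $(e_t,\tau_t)$ are i.i.d. and independent of $(\eta_j)$, and the model has the correct law.

Put $W(y)=m^{-1/2}\mathbb B(my)$. This is a standard Brownian motion because $m$ is a function of $(\eta_j)$. If exactly $k$ of the $U_t$ lie in $(0,v]$, then $R(v)=m^{-1/2}\mathbb B(\Lambda_k)$ and $\Theta(v)=\Lambda_k/m$, which is (4.1). □

**Proof of Proposition 2.** For a bounded interval $I$ and weights $\zeta_1,\dots,\zeta_n$, let

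$$L^\zeta(I)=\frac1{\sqrt n\,|I|}\sum_{t=1}^n\zeta_t1\{X_t\in I\}, \tag{4.7}$$

and write $L(I)$ when all weights equal one. Let $I_0=(0,h]$. By Lemma A.3, $L(I_0)$ converges in law to a variable with values in $(0,\infty)$. Thus $m=\sqrt n\,hL(I_0)$ with probability tending to one, and $m=O_P(\sqrt n\,h)$.

Let $\mu=\mathsf E\min(\tau_1,n^{1/p})$ and $\zeta_t=\min(\tau_t,n^{1/p})/\mu$. Since $\mathsf E\tau_1=1$ and $\mathsf E\tau_1^p<\infty$,

$$0\le1-\mu\le n^{1/p-1}\mathsf E\tau_1^p=o(\delta),\qquad\mathsf P\{\tau_t\ne\mu\zeta_t\text{ for some }t\le n\}\le n\mathsf P(\tau_1^p>n)\to0.$$

Cover $(0,T+2A]$ by the cells $((j-1)\delta,j\delta]$, $1\le j\le\lceil(T+2A)/\delta\rceil$. There are at most $n$ of them. The variable $U_t$ lies in cell $j$ exactly when $X_t$ lies in a certain interval $I_j\subset[-2B_n,2B_n]$ of length $\delta h$. Apply Lemma A.2 to $I_j$ and $I_0$, with $H=2n^{1/p}$, $\ell=\delta h$ and $D=2B_n$. As $1/p<\delta_0$, conditions (C3)(i) and (ii) give

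$$\rho^2=\frac{2n^{1/p}}{\delta h\sqrt n}+\Big(\frac{2B_n}{\sqrt n}\Big)^{1/2}=o(\log^{-8}n).$$

For $k=\lceil2\log n\rceil$ we have $k\rho=o(\delta)$ and $n3^{-k}\to0$. A union bound yields

$$\max_j|L(I_j)-L(I_0)|+\max_j|L^\zeta(I_j)-L(I_0)|=o_P(\delta).$$

With probability tending to one, the increments of $N$ and $\Theta$ over cell $j$ equal $\delta L(I_j)/L(I_0)$ and $\delta\mu L^\zeta(I_j)/L(I_0)$ for every $j$, and so all of them lie between $\delta(1-\delta)$ and $\delta(1+\delta)$. An interval $(u,v]$ meets at most $(v-u)/\delta+2$ cells and contains at least $(v-u)/\delta-2$. Since $N$ and $\Theta$ are nondecreasing, (4.2) follows. □

**Proof of Proposition 3.** We argue pathwise on $\Omega_n$. All $O(\cdot)$ terms have nonrandom constants and are uniform in $|x|\le B_n$.

Let $f$ be Lipschitz on $\mathbb R$ and zero outside $[-A,A]$. Since $s\ge A$, we have $f(u_t)=-\int_{-A}^Af'(u)1\{0<U_t\le s+u\}\,du$. Also $\int f'=0$. Consequently, for any function of the form $F(v)=\sum_tc_t1\{0<U_t\le v\}$,

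$$\sum_{t=1}^nc_tf(u_t)=-\int_{-A}^Af'(u)\big[F(s+u)-F(s)\big]du. \tag{4.8}$$

With $F=N$, (4.2) and (4.8) give $m^{-1}\sum_tf(u_t)=\int f+O(\delta\|f'\|_\infty)$. In particular,

$$\frac{V_{nj}(x)}m=\int u^jK(u)\,du+O(\delta)\quad(j=0,1,2),\qquad\frac{S_n^2(x)}m=\lambda_2+O(\delta). \tag{4.9}$$

By (C5), it follows that $V_{n2}$, $S_n$ and $\sum_tw_t=V_{n0}V_{n2}-V_{n1}^2$ are positive, and that $V_{n1}/V_{n2}=O(\delta)$.

Now write $Y_t-g(x)=hg'(x)u_t+b_t+\sigma(X_t)e_t$. By (C2), $|b_t|\le A^2h^2g_0(x)$ whenever $|u_t|\le A$. The linear term drops out of the estimator because $\sum_tw_t(x)u_t=0$. Therefore

$$Q_n(x)=\frac1{\sqrt m}\sum_{t=1}^nf_x(u_t)e_t+\frac{\sum_tw_t(x)b_t}{V_{n2}(x)S_n(x)\sigma(x)}, \tag{4.10}$$

where

$$f_x(u)=\frac{K(u)}{\sqrt{\lambda_2}}\cdot\frac{\sqrt{\lambda_2m}}{S_n(x)}\cdot\Big(1-u\frac{V_{n1}(x)}{V_{n2}(x)}\Big)\cdot\frac{\sigma(x+hu)}{\sigma(x)}.$$

By (4.9), $\sum_t|w_t(x)|\le Cm^2$ and $V_{n2}S_n\ge cm^{3/2}$. The last term of (4.10) is thus at most $C\sqrt m\,h^2g_0(x)$ in absolute value.

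On $[-A,A]$, each of the last three factors of $f_x$ equals $1+O(\delta)$ and has Lipschitz constant $O(\delta)$. This follows from (4.9), (C4)(ii) and $h=o(\delta)$. Hence

$$\|f_x'-\lambda_2^{-1/2}K'\|_\infty\le C\delta. \tag{4.11}$$

Put $y=\Theta(s)$ and apply (4.8) with $F=R=W\circ\Theta$. Subtracting (4.3), we find

$$\begin{aligned}\frac1{\sqrt m}\sum_{t=1}^nf_x(u_t)e_t-Z(y)={}&-\int_{-A}^Af_x'(u)\big[W(\Theta(s+u))-W(y+u)\big]du\\&-\int_{-A}^A\big[f_x'(u)-\lambda_2^{-1/2}K'(u)\big]\big[W(y+u)-W(y)\big]du.\end{aligned}$$

By (4.2), $|\Theta(s+u)-y-u|\le(A+4)\delta$, so the first integral is bounded by $C\omega$. In the second, $|W(y+u)-W(y)|\le(A/\delta+1)\omega$, so (4.11) bounds it by $C\omega$ as well. This proves (4.4). □

## 5. Conclusion

Under (C1)–(C5), the Gumbel limit for the local linear estimator reduces to the classical one for a single stationary Gaussian process. The time series structure of the regressor is used only in Proposition 2, which says that the design points are almost evenly spread over the interval of interest. Their common random density is absorbed by Brownian scaling, which explains why no local time appears in (2.1). Independence between the errors and the regressor is what allows the errors to be reordered, and the argument does not remove that assumption.

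## Appendix: Technical lemmas

The first lemma is a discrete form of the John–Nirenberg inequality for processes; see Lê (2022) for its history. We write $\mathsf E_i$ for conditional expectation given $\mathcal F_i$.

**Lemma A.1.** *Let $\Xi_0=0,\Xi_1,\dots,\Xi_n$ be adapted to a filtration $(\mathcal F_i)$. Suppose that, for a constant $v>0$, we have $|\Xi_i-\Xi_{i-1}|\le v$ for $1\le i\le n$ and $\mathsf E_i|\Xi_n-\Xi_i|\le v$ for $0\le i\le n$. Then $\mathsf P\{|\Xi_n|\ge5kv\}\le3^{-k}$ for $k=1,2,\dots$.*

**Proof.** Let $\nu_k$ be the first $i$ with $|\Xi_i|\ge5kv$, and let $G_k$ be the event that such an $i\le n$ exists. On $G_k$ we have $|\Xi_{\nu_k}|\le(5k+1)v$. So on $G_{k+1}\subset G_k$,

$$4v\le|\Xi_{\nu_{k+1}}-\Xi_{\nu_k}|\le|\Xi_n-\Xi_{\nu_k}|+|\Xi_n-\Xi_{\nu_{k+1}}|.$$

Splitting according to the value of $\nu_k$ shows that $\mathsf E[|\Xi_n-\Xi_{\nu_k}|;G_k]\le v\mathsf P(G_k)$. Hence $4\mathsf P(G_{k+1})\le\mathsf P(G_k)+\mathsf P(G_{k+1})$, and $\mathsf P(G_k)\le3^{-k}$ by induction. □

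**Lemma A.2.** *Assume (C1). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. and independent of $(\eta_j)$, with $0\le\zeta_t\le H$ and $\mathsf E\zeta_t=1$. Let $I,I'\subset[-D,D]$ be intervals of length at least $\ell$, where $\ell\ge H/\sqrt n$. In the notation (4.7), for $k=1,2,\dots$,*

$$\mathsf P\big\{|L^\zeta(I)-L(I')|\ge Ck\rho\big\}\le3^{-k},\qquad\rho^2=\frac H{\ell\sqrt n}+\Big(\frac D{\sqrt n}\Big)^{1/2}.$$

*The constant $C$ depends only on $(\phi_k)$ and the law of $\eta_1$.*

**Proof.** Let $\mathcal F_i$ be generated by the $\eta$'s and $\zeta$'s with index at most $i$. We begin with a standard Fourier bound on conditional densities (cf. Wang and Phillips, 2009).

Put $\Phi_k=\phi_0+\dots+\phi_k$, and fix $k_0$ such that $|\Phi_k|\ge|\phi|/2$ for $k\ge k_0$. For $0\le i<t$ and $j=t-i$, the variable $X_t-\sum_{k=0}^{j-1}\Phi_k\eta_{t-k}$ is $\mathcal F_i$-measurable. Since $\eta_1$ has a density and unit variance, $|\varphi(\theta)|\le e^{-c\min(\theta^2,1)}$. For $j\ge j_0=2k_0+2$, the conditional characteristic function of $X_t$ given $\mathcal F_i$ therefore has modulus

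$$\prod_{k=0}^{j-1}|\varphi(\Phi_k\theta)|\le|\varphi(\Phi_{k_0}\theta)|\,e^{-cj\min(\theta^2,1)}\le e^{-cj\theta^2}+e^{-cj}|\varphi(\Phi_{k_0}\theta)|.$$

By (C1), the integrals of this bound against $1$ and $|\theta|^{1/2}$ are $O(j^{-1/2})$ and $O(j^{-3/4})$. Fourier inversion and the inequality $|e^{\mathrm ia}-e^{\mathrm ia'}|\le2|a-a'|^{1/2}$ show that the conditional density $q$ of $X_t$ satisfies

$$q(y)\le Cj^{-1/2},\qquad|q(y)-q(y')|\le Cj^{-3/4}|y-y'|^{1/2}. \tag{A.1}$$

Now let $\Xi_i=\xi_1+\dots+\xi_i$, where

$$\xi_t=\frac1{\sqrt n}\Big(\frac{\zeta_t1\{X_t\in I\}}{|I|}-\frac{1\{X_t\in I'\}}{|I'|}\Big),$$

so that $\Xi_n=L^\zeta(I)-L(I')$. As $H\ge1$, we have $|\xi_t|\le H/(\ell\sqrt n)\le\min(1,\rho^2)\le\rho$.

For $j=t-i\ge j_0$, the weight $\zeta_t$ has mean one and is independent of $(X_t,\mathcal F_i)$. So $\sqrt n\,\mathsf E_i\xi_t$ is the difference between the averages of $q$ over $I$ and over $I'$, and $\sqrt n\,\mathsf E_i|\xi_t|$ is at most their sum. By (A.1),

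$$\mathsf E_i|\xi_t|\le Cn^{-1/2}j^{-1/2},\qquad|\mathsf E_i\xi_t|\le Cn^{-1/2}D^{1/2}j^{-3/4}.$$

Sum over $t$, using $|\xi_t|\le\min(1,\rho^2)$ for the terms with $j<j_0$. For all $0\le i\le n$ this gives

$$\sum_{t>i}\mathsf E_i|\xi_t|\le C,\qquad|\mathsf E_i(\Xi_n-\Xi_i)|\le C\rho^2.$$

It follows that

$$\mathsf E_i(\Xi_n-\Xi_i)^2=\sum_{t>i}\mathsf E_i\Big[\xi_t\big\{\xi_t+2\mathsf E_t(\Xi_n-\Xi_t)\big\}\Big]\le C\rho^2\sum_{t>i}\mathsf E_i|\xi_t|\le C\rho^2.$$

Lemma A.1 now applies with $v=C\rho$. □

**Lemma A.3.** *Assume (C1), $h\to0$ and $\sqrt n\,h\to\infty$. Then $L((0,h])$ converges in law to $|\mathsf N(0,1)|/|\phi|$.*

Pointwise limits of this type are well known (Wang and Phillips, 2009). This one follows quickly from Lemma A.2.

**Proof.** Fix $a>0$. Brownian motion spends zero time at any given level, so (F3) and the continuous mapping theorem give

$$L((0,a\sqrt n])=\frac1{an}\sum_{t=1}^n1\{0<X_t/\sqrt n\le a\}\ \xrightarrow{d}\ \frac1a\int_0^11\{0<\phi\mathbb B(y)\le a\}\,dy.$$

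By (F3) and symmetry, the right side tends in law to $|\mathsf N(0,1)|/|\phi|$ as $a\downarrow0$. Apply Lemma A.2 with unit weights, $H=1$, $\ell=h$ and $D=a\sqrt n$. Then $\rho\to a^{1/4}$ as $n\to\infty$, so for each $y>0$

$$\lim_{a\downarrow0}\limsup_{n\to\infty}\mathsf P\big\{|L((0,h])-L((0,a\sqrt n])|>y\big\}=0.$$

Letting first $n\to\infty$ and then $a\downarrow0$ completes the proof. □
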